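# Common Knowledge of Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logics of common knowledge usually provide operators for individual agents, or a Boolean algebra of group descriptions. A vocabulary may, however, describe two overlapping groups without describing their overlap. We classify the S5 logics whose only modalities are the common knowledge operators of a given finite family of groups. Such a logic is finitely axiomatizable, by axioms and rules that preserve truth throughout a model, exactly when every essential agent lies in at most two minimal groups. Here, an agent is essential if one of her groups contains nobody whose set of memberships is strictly included in hers. In particular, common knowledge among pairs is finitely axiomatizable for three agents, but not for four or more. Satisfiability is NP-complete if the groups form a chain, ExpTime-complete if some group includes two incomparable groups, and PSpace-complete otherwise. We also give a complete, in general infinite, axiomatization for every family, and we classify abstract-group epistemic logic in both respects for every finite choice of Boolean connectives in the agent logic.

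## 1 Introduction

A fact is common knowledge in a group if all members know it, all know that all know it, and so on. The standard axiomatization of this notion proceeds by induction over the knowledge of individuals (Fagin et al. 1995). *Abstract-group epistemic logic* (AGEL), introduced by Humml and Schröder (2023), dispenses with operators for individuals. Its only modality is common knowledge among the agents satisfying a description, and its induction axiom passes from two groups to their union. The completeness proof relies on the assumption that descriptions are closed under all Boolean connectives. One can then cut the groups at hand into disjoint cells, which take the place of individuals.

These cells need not belong to the vocabulary in which a question is posed. Suppose that we can speak of doctors $D$, the urban population $U$ and the rural population $R$, where $D\subseteq U\cup R$. Then
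$$C_D(C_Up\leftrightarrow C_Rq)\land C_Up\;\to\;C_Dp \tag{1}$$
is valid. The induction axiom proves it by a detour through the urban doctors and the rural doctors. If these groups have no description, the detour is unavailable. This leads to the question of the present paper: *for which vocabularies of groups can the laws of common knowledge be finitely axiomatized within the vocabulary, and how hard is it to reason with them?*

We answer both parts for every finite family of groups, under S5 semantics. Axiomatizability depends on one number, the *degree* of the family, which is the largest number of minimal groups containing an essential agent. Induction over unions is complete exactly in degree one. Up to degree two, it suffices to add a principle generalizing (1). From degree three on, no finite set of axioms and rules is complete, where rules are required to preserve truth throughout a model. Thus the logic of common knowledge among pairs of four agents, a fragment of the textbook logic, has no finite axiomatization.

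Complexity depends only on the inclusion order of the groups, and is NP, PSpace or ExpTime. For instance, the logic of pairs is PSpace-complete for any fixed number $n\ge3$ of agents, although its operators involve unbounded transitive closure.

We then apply both classifications to AGEL with an arbitrary finite set of Boolean connectives in the agent logic. Finitely many schemes suffice exactly when the connectives can express conjunction, or express nothing beyond disjunction and constants.

#### Related Work

Halpern and Shore (2004) give complete axiomatizations and exponential-time procedures for arbitrary families of groups, using oracles for set-theoretic questions about the groups. Their language includes individual knowledge and "everyone knows", so the phenomena studied here do not arise. Humml and Schröder (2023) omit these operators but assume Boolean closure, which puts them in degree one. Bílková and Sedlár (2023) allow arbitrary algebraic operations on non-rigid groups, without common knowledge. Ågotnes (2026) axiomatizes common belief as the sole modality, for a single group of KD45 agents. Post's lattice has been used to classify restrictions on the connectives of modal formulae (Bauland et al. 2006); we restrict the connectives inside the modalities instead.

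Our general axiom expresses the familiar fact that an event which is self-evident to every member of a group is common knowledge whenever it occurs (cf. Aumann 1976). Herzig and Perrotin (2020) use a version of this principle with individual knowledge operators. Types, elimination and characteristic formulae are standard tools (Fischer and Ladner 1979; Halpern and Moses 1992). Our lower complexity bounds are routine, and the NP case is essentially known from logics of nested equivalence relations (Demri and Orłowska 2002). The new part of the complexity classification is the PSpace upper bound.

To refute finite axiomatizability, we follow the strategy of Monk (1964) and build illegitimate finite structures that small axioms cannot detect. The insertion of fresh paths in that construction resembles Jónsson's (1953) representation of lattices by equivalence relations.

## 2 Common Knowledge over a Group System

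**Syntax.** A *group system* is a nonempty family $\mathcal G$ of nonempty subsets, called *groups*, of a set $\mathit{Ag}$ of agents. We assume no closure properties. Over a countably infinite set of world atoms $p$, the formulae of $\mathrm{AGEL}(\mathcal G)$ are given by
$$\phi,\chi::=\bot\mid p\mid\neg\phi\mid\phi\land\chi\mid C_G\phi\qquad(G\in\mathcal G).$$
The other Boolean connectives are abbreviations.

**Semantics.** A *model* consists of a nonempty set of worlds, a valuation of the atoms, and an equivalence relation $\sim_a$ on worlds for each agent $a$. We write $\sim_G$ for the least equivalence containing $\sim_a$ for all $a\in G$. The formula $C_G\phi$ holds at $x$ if $\phi$ holds at all $y\sim_Gx$. Satisfiability and validity are defined as usual.

**Remark 1.** Satisfiability of a formula depends only on which combinations of memberships in its groups are realized. Indeed, we can move a model to any set of agents realizing at least the same combinations. Each new agent receives the least equivalence containing the relations of the old agents with her combination. In particular, if $\mathcal G$ is finite, we can and do assume that $\mathit{Ag}$ is finite.

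The same observation connects our setting to that of Humml and Schröder, where the agent model may vary. For any set of descriptions in propositional logic or $\mathcal{ALC}$, take an agent model realizing all satisfiable concepts, and let $\mathcal G$ consist of the nonempty extensions of the given descriptions. Then $\mathrm{AGEL}(\mathcal G)$ is the corresponding fragment of AGEL. Operators with empty extension act as the identity, and we delete them.

**Definition 2 (Degree and forks).** Let $\mathcal G$ be finite. The *profile* of an agent is the set of groups containing her. Her *minimal groups* are the inclusion-minimal members of her profile, and her *degree* is their number. She is *essential in* a group $G$ if she belongs to $G$ and no member of $G$ has a profile strictly included in hers. She is *essential* if she is essential in some group. The *degree of $\mathcal G$* is the largest degree of an essential agent.

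In any group system, a *fork* consists of two incomparable groups and a third group that includes both.

**Example 3.**

1. A finite system has degree one if it contains all singletons or is closed under nonempty intersections.
2. The system $\{D,U,R\}$ of the introduction, with profiles $\{U\}$, $\{R\}$, $\{D,U\}$ and $\{D,R\}$, has degree two.
3. In the system of all pairs from $n\ge3$ agents, everyone is essential. The degree is $n-1$, and there is no fork.
4. The system of pairs $\{c,a_1\},\dots,\{c,a_n\}$, for $n\geq2$, has degree one. The agent $c$ has degree $n$ but is not essential.

We shall build models from types whose domains may differ.

**Definition 4 (Types).** A *type* is a map $\Gamma\colon\Sigma\to\{0,1\}$, on a finite set $\Sigma$ closed under subformulae, that respects $\bot,\neg,\land$ and satisfies $\Gamma(C_G\phi)\le\Gamma(\phi)$. It is *satisfiable* if it records the truth values at some world of some model.

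We write $\Gamma\approx_a\Delta$ if on each formula $C_H\phi$ with $a\in H$, the types $\Gamma,\Delta$ are either both undefined or have the same value. A *$G$-path* is a finite sequence of types in which each step is in $\approx_a$ for some $a\in G$. The *$G$-components* of a set $Y$ of types are its classes under connectivity by $G$-paths in $Y$.

The set $Y$ is *fulfilling* if, whenever $\Gamma\in Y$ and $\Gamma(C_G\phi)=0$, the $G$-component of $\Gamma$ contains some $\Delta$ with $\Delta(\phi)=0$. For nonempty $Y$, the model $\mathcal M_Y$ has worlds $Y$ and relations $\approx_a$, with $p$ true at $\Gamma$ iff $\Gamma(p)=1$.

**Lemma 5 (Truth Lemma).**

1. *If $Y$ is fulfilling, then $\mathcal M_Y,\Gamma\models\phi$ iff $\Gamma(\phi)=1$, for all $\Gamma\in Y$ and all $\phi$ in the domain of $\Gamma$.*
2. *The satisfiable types with a given domain form a fulfilling set.*

Full proofs of all results are in the appendix.

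## 3 Complexity

### 3.1 Lower Bounds: Reduction from Basic Modal Logic

**Theorem 6 (Lower complexity bounds).** *Satisfiability in $\mathrm{AGEL}(\mathcal G)$ is PSpace-hard if $\mathcal G$ contains two incomparable groups, and ExpTime-hard if it contains a fork.*

*Proof sketch.* Two incomparable groups simulate an arbitrary binary relation. A group including both serves as a global modality. ∎

### 3.2 Upper Bounds: Restricting Types

Let $\Gamma$ be a type with domain $\Sigma$, and let $A$ be a nonempty set of agents. We write $\Sigma_A$ for the set of all subformulae of formulae $C_H\phi\in\Sigma$ with $A\subseteq H$, and $\Gamma_A$ for the restriction of $\Gamma$ to $\Sigma_A$. By passing through the members of $G$ often enough, one can discard everything outside $\Sigma_G$:

**Lemma 7.** *For every type $\Gamma$ and group $G$, there is a $G$-path from $\Gamma$ to $\Gamma_G$ that consists of restrictions of $\Gamma$.*

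When groups are given by descriptions, the *cover problem* asks whether $G\subseteq H_1\cup\dots\cup H_n$, for given groups $G,H_1,\dots,H_n$ and $n\ge 0$. It is trivial for a fixed finite system, in coNP for propositional descriptions, and in PSpace for $\mathcal{ALC}$ concepts.

**Theorem 8 (Upper complexity bounds).**

1. *If the cover problem is in ExpTime, then so is satisfiability.*
2. *If the cover problem is in PSpace, then so is satisfiability of formulae whose groups contain no fork.*
3. *If $\mathcal G$ is a fixed finite chain, then satisfiability is in NP.*

*Proof sketch.* For the second claim, Lemma 7 delegates the witnesses for $\neg C_G\phi$ to a smaller domain unless $\Sigma_G=\Sigma$. In the absence of forks, the groups with $\Sigma_G=\Sigma$ form a chain. One round of type elimination for each of them then suffices, and each round is a reachability test. ∎

Since propositional satisfiability is NP-hard, Theorems 6 and 8 yield the first classification.

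**Corollary 9 (Complexity trichotomy).** *For finite $\mathcal G$, satisfiability in $\mathrm{AGEL}(\mathcal G)$ is NP-complete if $\mathcal G$ is a chain, ExpTime-complete if $\mathcal G$ contains a fork, and PSpace-complete otherwise.*

## 4 Completeness and Finite Axiomatizability

**Definition 10 (Calculi).** A *rule* has finitely many premises and a conclusion; an *axiom* is a rule without premises. Rules are applied by substituting formulae for world atoms. A rule is *sound* if its conclusion holds throughout every model in which its premises hold throughout. Its *size* is the number of its subformulae.

A *calculus* is a set of sound rules. It is *complete* if it derives all valid formulae, and *bounded* if the sizes of its rules are bounded. A logic is *finitely axiomatizable* if it has a finite complete calculus.

Modus ponens, necessitation and the usual induction rules are sound in this sense. Finitely many sound schemes, with arbitrary side conditions on their groups, form a bounded calculus. For finite $\mathcal G$, every bounded calculus is finite up to renaming of atoms.

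The base calculus $\mathsf{CK}$ consists of a finite calculus for propositional logic, the S5 axioms and necessitation for each $C_G$, and
$$(\mathit{AM})\qquad C_H\phi\to C_G\phi\qquad\text{if }G\subseteq H.$$
A formula is *$a$-local* if it is a Boolean combination of formulae $C_H\chi$ with $a\in H$. We consider three further principles, in which the $H_i$ are pairwise distinct groups.

- $(\mathit{Ind})$ If $G=H_1\cup\dots\cup H_n$:
$$C_G\big(\phi\to\textstyle\bigwedge_iC_{H_i}\phi\big)\to(\phi\to C_G\phi).$$
- $(\mathit{Cov})$ If $G\subseteq H_1\cup\dots\cup H_n$:
$$C_G\textstyle\bigwedge_i(\phi\leftrightarrow C_{H_i}\chi_i)\to(\phi\to C_G\phi).$$
- $(\mathit{Loc})$ If for each $a\in G$, one of $\beta_1,\dots,\beta_n$ is $a$-local:
$$C_G\textstyle\bigwedge_i(\phi\leftrightarrow\beta_i)\to(\phi\to C_G\phi).$$

The first is the induction axiom of Humml and Schröder, for any number of subgroups. The second yields (1). For finite $\mathcal G$, both amount to finitely many axioms. The third does not, since the $\beta_i$ may be arbitrarily large Boolean combinations.

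**Theorem 11 (Soundness and completeness).** *All three principles are valid. Moreover:*

1. *$\mathsf{CK}+(\mathit{Loc})$ is complete for every group system.*
2. *$\mathsf{CK}+(\mathit{Ind})$ is complete for finite systems of degree one.*
3. *$\mathsf{CK}+(\mathit{Cov})$ is complete for finite systems of degree at most two.*

*Proof sketch.* A $G$-component of consistent types is provably defined by an $a$-local formula, for each $a\in G$. So $(\mathit{Loc})$ makes membership in it common knowledge. In degree two, we reason by cases on the formulae $C_H\chi$ with $H\supseteq G$. This disposes of one minimal group of an essential agent, and what remains of her local formula is equivalent to a single box. ∎

We next show that these degree bounds are exact. A *pseudo-frame* is a set with an equivalence $E_L$ for each group $L$, where $C_L$ is interpreted as the box of $E_L$. A formula is *valid on* a pseudo-frame if it holds at all points under all valuations.

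The idea is to let an agent know both coordinates of a point in an $n\times n$ square. She then knows whether the point is on the diagonal. But if the two coordinates are accessible only through two different groups, no small formula can express this knowledge.

*Fix a finite system of degree at least two*, and an essential agent $a$ of maximal degree. If $a$ is essential in a group, she is essential in each of its subgroups containing her. So we can fix a minimal group $G$ of $a$ in which she is essential. Let $H_1,H_2\neq G$ be minimal groups of $a$, chosen distinct if her degree is at least three.

**Definition 12 (The pseudo-frames $F_n$).** For $n\ge2$, the *core* is $U=\{1,\dots,n\}^2$. Let $U_0$ be its diagonal and $U_1=U\setminus U_0$. For each group $K$, define an equivalence $R_K$ on $U$:

- $R_G$ has the classes $U_0$ and $U_1$.
- If $a\notin K$, then $R_K$ is the identity.
- If $a\in K\ne G$, then $uR_Kv$ iff $u_i=v_i$ for each $i\in\{1,2\}$ with $K=H_i$.

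In particular, $R_K$ is universal for every nonminimal group $K$ of $a$.

For each group $K$ and each pair of distinct $R_K$-related core points, join the two points by a *$K$-wire*. This is an undirected path with fresh interior vertices, made of three consecutive *blocks*. Each block has $|K|$ edges, labelled bijectively by the members of $K$.

Let $X$ be the set of all vertices, and let $\sim_b$ be the equivalence generated by the edges labelled $b$. We will see that $\sim_L$ restricts to $R_L$ on the core. Hence $U_0$ and $U_1$ lie in two distinct $\sim_G$-classes $X_0$ and $X_1$. The pseudo-frame $F_n$ on $X$ has $E_L={\sim_L}$ for $L\neq G$, while $E_G$ is obtained from $\sim_G$ by merging $X_0$ with $X_1$.

The merger is illegitimate, and a large enough formula detects it:

**Lemma 13.** *For every $n\ge2$, some instance of $(\mathit{Loc})$ is not valid on $F_n$.*

Induction never detects it, and in degree at least three, no small rule does:

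**Lemma 14.**

1. *All theorems of $\mathsf{CK}+(\mathit{Ind})$ are valid on $F_n$.*
2. *If $H_1\neq H_2$ and $n>2^s$, then every application of a sound rule of size at most $s$ preserves validity on $F_n$.*

*Proof sketch.* For the second claim, two diagonal points $(i,i)$ and $(j,j)$ have the same type. Then the types of $(i,i)$ and $(i,j)$ are $\approx_a$-related. At the level of types, the merger is therefore justified by a genuine $a$-step. ∎

Our main result follows.

**Theorem 15 (Axiomatizability dichotomy).** *For a finite group system $\mathcal G$, the following are equivalent:*

1. *$\mathrm{AGEL}(\mathcal G)$ is finitely axiomatizable.*
2. *$\mathsf{CK}+(\mathit{Cov})$ is complete.*
3. *$\mathcal G$ has degree at most two.*

*Moreover, $\mathsf{CK}+(\mathit{Ind})$ is complete iff $\mathcal G$ has degree one.*

**Corollary 16.** *If the groups are the edges of a finite simple graph with at least one edge, then the logic is finitely axiomatizable iff every connected component is a path, a cycle or a star. In particular, common knowledge among all pairs of $n\ge2$ agents is finitely axiomatizable iff $n\le3$.*

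**Remark 17.** One might admit all rules whose substitution instances preserve validity, rather than truth throughout a model. If $\mathcal G$ has a largest group, then Theorem 15 remains true with this more liberal notion. An example without a finite calculus even in this sense is given by the pairs of four agents together with the group of all four.

## 5 Boolean Fragments as Agent Logics

Let $B$ be a finite set of Boolean connectives, and let $[B]$ be the clone of functions they express. Take as agents all truth assignments to agent atoms $q_1,q_2,\dots$. Let $\mathcal G^B$ consist of the nonempty sets defined by formulae over $B$; inputs specify groups by such formulae. By Remark 1, $\mathrm{AGEL}(\mathcal G^B)$ is AGEL with descriptions restricted to $B$.

A *parity* is the sum modulo two of a possibly empty set of arguments. A function is *self-dual* if negating all arguments negates its value.

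**Theorem 18 (Classification of Boolean agent logics).**

1. *If $\land\in[B]$ or $[B]\subseteq[\lor,\bot,\top]$, then $\mathsf{CK}$ with $(\mathit{Ind})$ for unions of two groups is complete for $\mathrm{AGEL}(\mathcal G^B)$. Otherwise, this logic has no complete bounded calculus.*
2. *Satisfiability in $\mathrm{AGEL}(\mathcal G^B)$ is PSpace-complete if all connectives in $B$ are self-dual or all are parities. Otherwise, it is ExpTime-complete.*

**Example 19.** All four combinations occur.

| Descriptions | Complete bounded calculus | Satisfiability |
|---|---|---|
| atoms | yes | PSpace-complete |
| built with $\land$ | yes | ExpTime-complete |
| built with $\neg$ | no | PSpace-complete |
| built with $\to$ | no | ExpTime-complete |

Thus, merely admitting "non-doctors" alongside "doctors", for all agent atoms, destroys axiomatizability by finitely many schemes. Admitting conjunction as well restores it.

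## 6 Conclusions

We have classified the S5 common knowledge logics of all finite families of groups, and of all Boolean fragments used as agent logics, by axiomatizability and by complexity. For finite families, axiomatizability is governed by the overlap of minimal groups at essential agents, and complexity by inclusions between groups. Three questions remain open: which arbitrary infinite systems have complete bounded calculi, whether Remark 17 holds without a largest group, and what the corresponding classifications are for common belief.

## A Details and Full Proofs

### Proof of Lemma 5

*Claim 1.* We use induction on $\phi$; only the case $\phi=C_G\chi$ needs an argument. In $\mathcal M_Y$, the $\sim_G$-classes are the $G$-components. If $\Gamma(C_G\chi)=1$, then this value is preserved along $G$-paths, so $\chi$ has value $1$ throughout the component of $\Gamma$. If $\Gamma(C_G\chi)=0$, then $\chi$ has value $0$ somewhere in the component, since $Y$ is fulfilling. In both cases, apply the inductive hypothesis.

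*Claim 2.* In any model, $\sim_a$-related worlds agree on all $C_H\chi$ with $a\in H$. Hence a path of worlds witnessing $\neg C_G\chi$ induces a $G$-path of satisfiable types. ∎

### Proof of Theorem 6

We use two known facts about the basic modal logic K. Satisfiability is PSpace-hard (Ladner 1977). It is ExpTime-hard to decide, given $\phi$ and $\chi$, whether $\phi$ is satisfiable in a model where $\chi$ holds everywhere (Fischer and Ladner 1979; Spaan 1993; see also Blackburn, de Rijke, and Venema 2001, Chapter 6).

Let $H_1,H_2$ be incomparable, and pick $a_1\in H_1\setminus H_2$ and $a_2\in H_2\setminus H_1$. With a fresh atom $e$, put
$$(\Box\phi)^*=C_{H_1}\big(e\to C_{H_2}(\neg e\to\phi^*)\big),$$
and let $^*$ fix atoms and commute with the Boolean connectives.

Given a model of our logic, define $xRz$ iff $x\sim_{H_1}y\sim_{H_2}z$ for some $y$ satisfying $e$, and $z$ satisfies $\neg e$. In the resulting Kripke model, $\phi$ holds exactly where $\phi^*$ held. If $G\supseteq H_1\cup H_2$, then every $\sim_G$-class is closed under $R$.

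Conversely, given a Kripke model $(W,R,V)$, take the disjoint union of $W$ and $R$ as the set of worlds. Put $\sigma(w)=\tau(w)=w$, $\sigma(w,v)=w$ and $\tau(w,v)=v$. Let $\sim_{a_1}$ and $\sim_{a_2}$ be the kernels of $\sigma$ and $\tau$, and give all other agents the identity. Then ${\sim_{H_i}}={\sim_{a_i}}$. Make $e$ true exactly on $R$, and evaluate the other atoms through $\sigma$. By induction, $\phi^*$ holds at $x$ iff $\phi$ holds at $\sigma(x)$.

Thus $\phi\mapsto\phi^*$ reduces the first problem to ours. Given a fork, $(\phi,\chi)\mapsto\phi^*\land C_G\chi^*$ reduces the second. ∎

### Proof of Lemma 7

We use induction on the size of the domain $\Sigma$. If $\Sigma=\Sigma_G$, there is nothing to prove. Otherwise, let $\theta$ be a longest formula in $\Sigma\setminus\Sigma_G$. It is not a proper subformula of any member of $\Sigma$, and it is not of the form $C_H\chi$ with $G\subseteq H$. Hence $\theta\notin\Sigma_{\{a\}}$ for some $a\in G$.

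Now $\Gamma\approx_a\Gamma_{\{a\}}$ and $(\Gamma_{\{a\}})_G=\Gamma_G$. Apply the inductive hypothesis to $\Gamma_{\{a\}}$. ∎

### Proof of Theorem 8

Two types with the same domain are $\approx_a$-related for some $a\in G$ iff $G$ is not covered by the groups $H$ such that the types differ on some $C_H\chi$. So steps of $G$-paths, as well as inclusions between groups, can be tested by the cover problem.

*Claim 1.* Start with all types on the subformulae of the input. Repeatedly delete a type that violates the fulfilment condition in the current set. This takes exponential time. By Lemma 5, exactly the satisfiable types remain.

*Claim 2.* We decide satisfiability of types by recursion on their domain $\Sigma$. Call a group $G$ occurring in $\Sigma$ *persistent* if $\Sigma_G=\Sigma$. If such groups exist, then a longest formula of $\Sigma$ has the form $C_H\chi$, and $H$ includes all of them. As there is no fork, the persistent groups form a chain $G_1\subsetneq\dots\subsetneq G_k$, where $k\ge0$.

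Let $Y_0$ consist of the types $\Gamma$ on $\Sigma$ such that $\Gamma_G$ is satisfiable for every nonpersistent $G$ occurring in $\Sigma$. Let $Y_i$ consist of those $\Gamma\in Y_{i-1}$ such that, whenever $\Gamma(C_{G_i}\chi)=0$, the $G_i$-component of $\Gamma$ in $Y_{i-1}$ contains a type giving $\chi$ the value $0$.

We claim that $Y_k$ is the set of satisfiable types on $\Sigma$. These all survive, by Lemma 5(2). For the converse, note that $Y_j$ is a union of $G_j$-components of $Y_{j-1}$, since formulae $C_{G_j}\chi$ have constant values on such components.

Let $\Gamma\in Y_k$, and let $Z$ be its $G_i$-component in $Y_{i-1}$. Suppose that $j\ge i$ and $Z\subseteq Y_{j-1}$. Since $G_i\subseteq G_j$, the set $Z$ lies in the $G_j$-component of $\Gamma$ in $Y_{j-1}$, so $Z\subseteq Y_j$. By induction, $Z\subseteq Y_k$. Thus $Y_k$ meets the fulfilment condition for all persistent groups.

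Now let $Y$ consist of all satisfiable types, with any domain, and all restrictions of members of $Y_k$ to sets closed under subformulae. We show that $Y$ is fulfilling. Satisfiable types are handled by Lemma 5(2). So let $\Delta$ be a restriction of $\Gamma\in Y_k$ with $\Delta(C_G\chi)=0$.

- If $G$ is persistent, take a witnessing path from $\Gamma$ in $Y_k$, and restrict its members to the domain of $\Delta$.
- Otherwise, Lemma 7 gives a $G$-path in $Y$ from $\Delta$ to $\Delta_G$. This type is a restriction of $\Gamma_G$, hence satisfiable, and it gives $C_G\chi$ the value $0$. Continue the path by Lemma 5(2).

By Lemma 5(1), all members of $Y_k$ are satisfiable, proving the claim.

Let the input have $m$ subformulae. Membership in $Y_0$ requires recursive calls on strictly smaller domains. Membership in $Y_i$ requires reachability tests in a graph with at most $2^m$ vertices. Savitch's procedure performs these in polynomial space, with calls to the cover problem and to membership in $Y_{i-1}$. Calls are nested to depth $O(m^2)$, so the total space is polynomial. Finally, we run through all types that give the input the value $1$.

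*Claim 3.* Let the chain be $G_1\subsetneq\dots\subsetneq G_k$. Let the input, with set $\Sigma$ of subformulae, hold at a world $x$. Put $W_k=\{x\}$. Obtain $W_{i-1}$ from $W_i$ by adding, for each $y\in W_i$ and each $C_{G_i}\chi\in\Sigma$ false at $y$, a world $z\sim_{G_i}y$ refuting $\chi$. Then $|W_0|\le(|\Sigma|+1)^k$.

Every member of $W_0$ is $\sim_{G_i}$-related to a member of $W_i$, and so has all its $G_i$-witnesses in $W_0$. Pick $a\in G_i\setminus G_{i-1}$, where $G_0=\emptyset$. Every group containing $a$ includes $G_i$, so $\sim_{G_i}$-related worlds have $\approx_a$-related types. Hence the types of $W_0$ form a fulfilling set of polynomial size. Such a set can be guessed and verified in polynomial time. ∎

### Proof of Theorem 11

*Validity.* Suppose that the antecedent of $(\mathit{Loc})$ holds at $x$. A step of an agent $a\in G$ preserves $a$-local formulae. Within the $\sim_G$-class of $x$, it therefore preserves $\phi$. This proves $(\mathit{Loc})$. The axiom $(\mathit{Cov})$ is a special case, and $(\mathit{Ind})$ follows by taking $\chi_i=\phi$ and using reflexivity.

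*Completeness.* Write $\vdash$ for derivability in the relevant calculus. Call $\theta$ *$H$-stable* if $\vdash\theta\to C_H\theta$, equivalently $\vdash\theta\leftrightarrow C_H\theta$. By S5 reasoning, the $H$-stable formulae are closed under Boolean connectives and provable equivalence. By $(\mathit{AM})$ and positive introspection, they include all $C_L\chi$ with $L\supseteq H$.

Let $\rho$ be consistent, with set $\Sigma$ of subformulae. For $\Gamma\colon\Sigma\to\{0,1\}$, let $\widehat\Gamma$ be the conjunction of the formulae with value $1$ and the negations of those with value $0$. Let $Y$ consist of the $\Gamma$ for which $\widehat\Gamma$ is consistent. These are types, the disjunction of their formulae $\widehat\Gamma$ is derivable, and one of them gives $\rho$ the value $1$. By Lemma 5, it suffices to show that $Y$ is fulfilling.

Fix a group $G$ and a $G$-component $Z$ of $Y$, and put $\delta=\bigvee_{\Gamma\in Z}\widehat\Gamma$. It suffices to show that $\delta$ is $G$-stable. Indeed, if $\chi$ has value $1$ throughout $Z$, then $\vdash\delta\to\chi$. Stability then gives $\vdash\widehat\Gamma\to C_G\chi$ for all $\Gamma\in Z$, so none of these types gives $C_G\chi$ the value $0$.

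For $a\in G$, obtain $\beta_a$ from $\delta$ by retaining in each $\widehat\Gamma$ only the conjuncts that record values of formulae $C_H\chi$ with $a\in H$. This formula is $a$-local. Since $Z$ is a union of $\approx_a$-classes of $Y$, each $\widehat\Delta$ with $\Delta\in Y$ implies $\beta_a$ if $\Delta\in Z$, and implies $\neg\beta_a$ otherwise. Hence
$$\vdash\delta\leftrightarrow\beta_a\qquad(a\in G).\tag{2}$$

*Claim 1.* There are only finitely many distinct $\beta_a$. So (2), necessitation and $(\mathit{Loc})$ show that $\delta$ is $G$-stable.

For the remaining claims, note that for any group $K$ and $a\in K$, some agent $b$ is essential in $K$ and has a profile included in that of $a$.

*Claim 2.* For $a\in G$, choose such a $b$ with $K=G$. She has a least group $H_a$, and $a\in H_a\subseteq G$. Since $\beta_b$ is $H_a$-stable, so is $\delta$. As $G=\bigcup_aH_a$, necessitation and $(\mathit{Ind})$ show that $\delta$ is $G$-stable.

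*Claim 3.* We show by induction on groups $K\subseteq G$ that $\delta$ is $K$-stable. Let $\Theta$ be the set of formulae $C_L\chi\in\Sigma$ with $L\supseteq K$. Let $\varepsilon$ be any conjunction containing, for each member of $\Theta$, either that formula or its negation. Then $\varepsilon$ is $K$-stable.

For $a\in K$, choose $b$ as above. We find a group $H_a$ containing $b$, hence $a$, and a formula $\chi_a$ with
$$\vdash\varepsilon\to(\delta\leftrightarrow C_{H_a}\chi_a).\tag{3}$$

- If $b$ lies in a group strictly included in $K$, take this group as $H_a$ and put $\chi_a=\delta$. Then (3) holds by induction.
- Otherwise, $K$ is a minimal group of $b$. She has degree at most two, so she lies in a group $H_a$ such that each of her groups includes $K$ or $H_a$. In the Boolean combination $\beta_b$, replace the members of $\Theta$ by the truth constants prescribed by $\varepsilon$. The resulting formula $\chi_a$ is $H_a$-stable, and (3) follows from (2).

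The groups $H_a$ cover $K$. Keep one instance of (3) for each distinct group among them. Since $\varepsilon$ is $K$-stable, we obtain $\vdash\varepsilon\to C_K\bigwedge_a(\delta\leftrightarrow C_{H_a}\chi_a)$. By $(\mathit{Cov})$, it follows that $\vdash\varepsilon\to(\delta\to C_K\delta)$. The disjunction of all $\varepsilon$ is a tautology, so $\delta$ is $K$-stable. ∎

### Details for Definition 12

If $K\subsetneq L$, then $R_K\subseteq R_L$. Indeed, either $a\notin K$ and $R_K$ is the identity, or $L$ is a nonminimal group of $a$ and $R_L$ is universal.

Call a $K$-wire *open for* $L$ if $K\subseteq L$, and *closed for* $L$ otherwise. In the latter case, each of its blocks has an edge whose label is outside $L$. A simple path between core points with labels in $L$ is a concatenation of whole wires that are open for $L$. Its endpoints are therefore $R_L$-related. Conversely, distinct $R_L$-related points are joined by an $L$-wire. Thus $\sim_L$ restricts to $R_L$ on the core.

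### Proof of Lemma 13

Define a partial map $\pi\colon X\to U$ as follows. It fixes core points, and it sends each interior vertex of a wire that lies in an end block to the core endpoint of that block. We use the following observation.

(†) *Let $z$ be an interior vertex of a wire that is closed for a group $M$. If $z$ is $\sim_M$-related to a core point, then $\pi(z)$ is defined and $z\sim_M\pi(z)$.*

This holds because a path from $z$ with labels in $M$ must leave the wire without traversing a whole block.

Let $x\in X_0$ and $y\in X_1$, and suppose that $x\sim_Ly$ for a group $L$ with $G\not\subseteq L$. We claim that
$$\pi(x)\in U_0,\qquad\pi(y)\in U_1,\qquad\pi(x)\,R_L\,\pi(y).\tag{4}$$

First, the $\sim_L$-class of $x$ and $y$ meets the core. Suppose not. Then $x$ and $y$ are interior to a single wire that is closed for $L$, and all edges between them have labels in $L$. This wire is also closed for $G$, as $x\not\sim_Gy$. By (†) for $G$, we have $\pi(x)\in U_0$ and $\pi(y)\in U_1$. So $x$ and $y$ lie in opposite end blocks. All labels of the middle block then belong to $L$, a contradiction.

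Second, no wire is open for both $G$ and $L$. Indeed, $K$-wires exist only if $a\in K$, and then $K\subseteq G$ forces $K=G$ by minimality.

Now let $z\in\{x,y\}$. This vertex is connected to the core by both $\sim_G$ and $\sim_L$. If it is interior to a wire, that wire is closed for at least one of $G,L$, so $\pi(z)$ is defined by (†). Moreover, $z\sim_G\pi(z)$ and $z\sim_L\pi(z)$. Each of these holds by (†) if the wire is closed for the group concerned, and trivially if it is open. Both are also trivial if $z$ is a core point. This proves (4).

We deduce the following.

(‡) *For $b\in G$, no $x\in X_0$ and $y\in X_1$ are $E_L$-related for all groups $L\ni b$.*

Suppose that they are. If some group $L$ contains $b$ but not $a$, then (4) applies to $L$, and $R_L$ is the identity. Otherwise, the profile of $b$ is included in that of $a$. Since $a$ is essential in $G$, the two profiles are equal. Then (4) applies to both $H_1$ and $H_2$, so $\pi(x)$ and $\pi(y)$ agree in both coordinates. In either case $\pi(x)=\pi(y)$, contradicting (4).

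Finally, for each $x\in X_0$, take an atom $p_x$ that is true only at $x$. Put
$$\phi=\bigvee_{x\in X_0}p_x,\qquad\beta_b=\bigvee_{x\in X_0}\ \bigwedge_{L\ni b}\neg C_L\neg p_x\quad(b\in G).$$
The formula $\beta_b$ is $b$-local. By (‡), it agrees with $\phi$ throughout the $E_G$-class $X_0\cup X_1$. At a point of $X_0$, however, $\phi$ is true and $C_G\phi$ is false. So this instance of $(\mathit{Loc})$ fails. ∎

### Proof of Lemma 14

*Claim 1.* All $E_L$ are equivalences, so the S5 axioms are valid on $F_n$, and the rules preserve validity.

For $(\mathit{AM})$, let $K\subsetneq L$. If $K\ne G$, then $E_K={\sim_K}\subseteq{\sim_L}\subseteq E_L$. If $K=G$, then $R_L$ is universal. So $X_0\cup X_1$ lies in a single $\sim_L$-class, and again $E_K\subseteq E_L$.

For $(\mathit{Ind})$, let $K=K_1\cup\dots\cup K_m$. It suffices to show that $E_K$ is generated by the $E_{K_i}$, and we already know that it contains them. If $K\ne G$, then $E_K={\sim_K}$ is generated even by the relations ${\sim_{K_i}}\subseteq E_{K_i}$. If $K=G$, then some $K_i$ contains $a$, and so equals $G$.

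*Claim 2.* Let $\Sigma$ be the set of subformulae of the rule. Fix a valuation on $F_n$ under which the premises hold everywhere. Let $\Gamma^x$ be the type of $x$ on $\Sigma$, and put $Y=\{\Gamma^x\mid x\in X\}$.

Points related by $E_L$ agree on all formulae $C_L\chi$. Since ${\sim_b}\subseteq E_L$ whenever $b\in L$, the relation $x\sim_by$ implies $\Gamma^x\approx_b\Gamma^y$. Hence $\sim_L$-related points have types in the same $L$-component of $Y$.

As $n>2^s\ge|Y|$, there are $i\ne j$ with $\Gamma^{(i,i)}=\Gamma^{(j,j)}$. Consider the point $(i,j)$ and the groups of $a$.

- It is $E_G$-related to $(i,i)$, by the merger.
- It is $E_{H_1}$-related to $(i,i)$ and $E_{H_2}$-related to $(j,j)$, because $H_1\neq H_2$.
- It is $E_L$-related to $(i,i)$ for every other group $L\ni a$, because $R_L$ is universal.

It follows that $\Gamma^{(i,j)}\approx_a\Gamma^{(i,i)}$. So the types of all points of $X_0\cup X_1$ lie in one $G$-component.

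Thus, for every group $L$, points related by $E_L$ have types in the same $L$-component. Therefore $Y$ is fulfilling. By Lemma 5, the premises hold throughout the model $\mathcal M_Y$. By soundness, so does the conclusion. By Lemma 5 again, every type in $Y$ gives the conclusion the value $1$, so it holds throughout $F_n$ under the given valuation.

To treat a substitution instance of the rule, apply this argument to the valuation that interprets each atom by the truth set of its substitute. ∎

### Proofs of Theorem 15 and Corollary 16

Degree at most two implies completeness of $\mathsf{CK}+(\mathit{Cov})$ by Theorem 11, and this calculus is finite. Suppose that the degree is at least three, and take any calculus with rules of size at most $s$. By Lemma 14(2), all its theorems are valid on $F_{2^s+1}$. By Lemma 13, it misses a valid formula. The claim about $(\mathit{Ind})$ follows in the same way from Theorem 11(2), Lemma 13 and Lemma 14(1).

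For a graph, the degree of an agent is her degree as a vertex. A vertex of degree at least three is inessential iff all its neighbours are leaves, that is, iff it is the centre of a component that is a star. The components with no vertex of degree at least three are the paths and cycles. ∎

### Details for Remark 17

We use a standard projective unifier argument (cf. Ghilardi 2000). Let $T$ be the largest group. Consider a rule all of whose instances preserve validity, with conjunction of premises $\phi$ and conclusion $\chi$.

If no instance of $\phi$ is valid, then the rule is never applied in a derivation and can be dropped. Otherwise, $\phi$ holds in a one-world model. Write $v(p)\in\{\bot,\top\}$ for its valuation, and substitute
$$\sigma(p)=(C_T\phi\land p)\lor(\neg C_T\phi\land v(p)).$$
On a $\sim_T$-class where $\phi$ holds throughout, this substitution changes no truth values. On any other class, each $\sigma(\theta)$ has the constant value that $\theta$ has in the one-world model.

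Hence $\sigma(\phi)$ is valid, and so is $\sigma(\chi)$. In a model where $\phi$ holds throughout, $\sigma(\chi)$ is equivalent to $\chi$. So the rule is sound in the sense of Definition 10. ∎

### Proof of Theorem 18

We use three facts from Post's classification of clones (Post 1941; see the diagram in Böhler et al. 2003). Let $\mathsf L$ and $\mathsf D$ be the clones of affine and of self-dual functions. Let $\mathsf S_0^2$ be the clone of functions any two of whose zeros share a coordinate with value $0$.

- **(P1)** A clone containing $\land$ is included in $[\land,\bot,\top]$ or contains $x\land(y\lor z)$.
- **(P2)** A clone that does not contain $\land$ and is not included in $[\lor,\bot,\top]$ is included in $\mathsf L$, $\mathsf D$ or $\mathsf S_0^2$. Moreover, it contains negation, $x\oplus y\oplus z$, ternary majority, or $x\lor(y\land z)$.
- **(P3)** A clone containing none of $\top,\land,\lor$ consists of self-dual functions or consists of parities.

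Let $\mathcal G^B_k$ be the finite system on $\{0,1\}^k$ given by descriptions over $q_1,\dots,q_k$. By Remark 1, a formula using only such descriptions is valid over $\mathcal G^B_k$ iff it is valid over $\mathcal G^B$. Inclusions and unions among these groups are also the same in both systems.

*Claim 1, positive part.* It suffices to prove completeness for each $\mathcal G^B_k$. The proof of Theorem 11(2) uses $(\mathit{Ind})$ only to pass from stability for $H_1,\dots,H_m$ to stability for their union $G$. This step is trivial if some $H_i$ equals $G$. It needs only the binary axiom if all partial unions are groups. So we check that the degree is one and that one of these two conditions applies.

Suppose that $\land\in[B]$. The system is closed under nonempty intersections, so it has degree one. If $[B]\subseteq[\land,\bot,\top]$, then every group is upward closed and has a least assignment. Any $H_i$ containing the least assignment of $G$ equals $G$. Otherwise, by (P1), the union of two groups $H,H'\subseteq G$ is the group $G\cap(H\cup H')$.

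Suppose that $[B]\subseteq[\lor,\bot,\top]$. Groups are then disjunctions of atoms, or $\top$. If a member of a group makes at least two atoms true, then retaining just one suitable atom gives a member with strictly smaller profile. So an essential agent makes at most one atom true. Her least group is that atom, or $\top$ if there is none, and the degree is one. If $\lor\in[B]$, the system is closed under unions. Otherwise, the groups are atoms or $\top$, and the argument about least assignments applies.

*Claim 1, negative part.* Now (P2) applies. A nonzero function in $\mathsf L$, $\mathsf D$ or $\mathsf S_0^2$ is true on at least half of its arguments. For $\mathsf S_0^2$, this holds because two complementary tuples cannot both be zeros. So every group with eight members in $\mathcal G^B_4$ is inclusion-minimal. We find an essential agent in at least three such groups.

- With negation, every agent lies in four literals.
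- With $x\oplus y\oplus z$, all parities of an odd number of atoms are available. Every nonzero assignment satisfies at least four of these, since two consistent linear equations in four unknowns over $\mathbb F_2$ have at least four solutions. Take any agent essential in $q_1$.
- With majority, take an agent essential in $\mathrm{maj}(q_1,q_2,q_3)$. She lies in this group and in at least two atoms.
- With $f(x,y,z)=x\lor(y\land z)$, the group $f(q_1,f(q_1,q_2,q_3),q_4)=q_1\lor(q_2\land q_3\land q_4)$ is available. The agent $(0,1,1,1)$ is essential in it, as she is its only member outside $q_1$. She lies in $q_2,q_3,q_4$.

Thus $\mathcal G^B_4$ has degree at least three. By Theorem 15, it has no complete bounded calculus.

To transfer this to $\mathcal G^B$, identify $\{0,1\}^4$ with the set $A$ of assignments satisfying $q_i=q_1$ for all $i>4$. For each $K\in\mathcal G^B$, the set $K\cap A$ is empty or belongs to $\mathcal G_4^B$. Translate formulae by replacing $C_K$ with $C_{K\cap A}$, deleting the operator if $K\cap A$ is empty.

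A model over $A$ extends to all agents by identity relations. A formula has the same truth set in the extension as its translation has in the original model. So the translation preserves soundness of rules. It also commutes with substitution, does not increase size, and leaves formulae over $q_1,\dots,q_4$ unchanged. A complete bounded calculus for $\mathcal G^B$ would therefore yield one for $\mathcal G^B_4$, which is impossible.

*Claim 2.* The cover problem is in coNP, and the groups $q_1,q_2$ are incomparable. If all connectives are self-dual or all are parities, then each group over $k$ atoms contains exactly half of the $2^k$ assignments. Hence there is no fork, and Theorems 6 and 8(2) give PSpace-completeness.

Otherwise, by (P3), one of $\top,\lor,\land$ is expressible. This gives a fork: $q_1$ and $q_2$ below $\top$ or $q_1\lor q_2$, or else $q_1\land q_2$ and $q_1\land q_3$ below $q_1$. Theorems 6 and 8(1) give ExpTime-completeness. ∎
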